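# Time versus Accuracy in Anonymous Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to compute an $n^{-c}$-approximate Nash equilibrium of an anonymous game with $n$ players and $k$ strategies, where $c<1$ is fixed and $k$ is at most a small power of $n$. For $c<1/3$ it is known that time $n^{O(k)}$, polynomial in the input size, is enough. We show that for every integer $r\ge3$ and every $c$ with $1-\frac2r<c<1-\frac2{r+1}$, time $n^{O(k^r)}$ is enough. Under the Exponential Time Hypothesis for PPAD, time $2^{\mathrm{poly}(k)}n^{O(k^{r-\delta})}$ is not enough for any $\delta>0$, even when $k$ is bounded by a polynomial in $\log\log n$. Under this hypothesis, therefore, $n^{-1/3}$ is the threshold for algorithms that are polynomial in the input size uniformly in $k$, and past it the exponent of $n$ jumps to $k^3$, then to $k^4$, and so on. The algorithm rests on a sharper moment-matching lemma. The lower bound stores a fixed point problem in the $r$-th order cumulants of the strategy counts.

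## 1 Introduction

Computing a Nash equilibrium is PPAD-complete [8, 2]. Under the Exponential Time Hypothesis (ETH) for PPAD, even a small constant error requires quasi-polynomial time in two-player games [19]. This has directed attention to classes of games in which good approximations are cheap. A prominent one is the class of *anonymous games*, where a player's payoff depends on her own strategy and on how many others choose each strategy. With $n$ players and $k\le\sqrt n$ strategies, such a game is a table of $N=n^{\Theta(k)}$ numbers.

Daskalakis and Papadimitriou [9] gave a PTAS for every fixed $k$. For $k=2$, Daskalakis [6] removed the accuracy from the exponent of $n$. His key observation is that once about $1/\epsilon^3$ players put probability at least $\epsilon$ on both strategies, the mean and variance of the count determine its distribution to within $O(\epsilon)$. Efficient schemes for all fixed $k$ followed [7, 10], with quasi-polynomial dependence on $1/\epsilon$.

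How small an error can be reached in polynomial time, and with which polynomial? Extending work of Goldberg and Turchetta [11], Cheng, Diakonikolas and Stewart [5] gave two answers:

- Error $\tilde O(k^{11/3}n^{-1/3})$ can be reached in time $\tilde O((n+k)kn^k)$. See [16] for a better dependence of the error on $k$.
- For fixed $k$ and $c<1$, error $n^{-c}$ can be reached in time $n^{k^{O(1/(1-c))}}$, by matching moments of degree up to $(2+2c)/(1-c)$.

On the negative side, exponentially small error is PPAD-complete [3], even for $k=2$ [15]. Liu [15] and Cheng [4] recently ruled out an FPTAS under hypotheses on PPAD. All these lower bounds concern errors of at most $1/n$. They leave open whether the first algorithm of [5] could be pushed all the way to error $n^{-0.99}$.

We show that it cannot be pushed to any exponent above $1/3$, and we find the price of each further improvement. Let $r\ge3$ be an integer.

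(a) If $c<1-\frac2{r+1}$ and $k$ is at most a sufficiently small power of $n$, an $n^{-c}$-approximate equilibrium can be computed in time $n^{O(k^r)}$ (Theorem 3.2).

(b) If $c>1-\frac2r$ and ETH for PPAD holds, no algorithm computes one in time $2^{\mathrm{poly}(k)}n^{O(k^{r-\delta})}$, for any $\delta>0$. This holds even for games with $(\log\log n)^{O(1)}$ strategies (Corollary 3.4).

For $k$ at most a small power of $n$, this gives the following picture. In every row but the first, ETH for PPAD implies that the powers of $k$ and of $\log N$ cannot be lowered.

| Error $n^{-c}$ | Time | In terms of $N$ |
|---|---|---|
| $0<c<1/3$ | $n^{O(k)}$ [5] | $N^{O(1)}$ |
| $1/3<c<1/2$ | $n^{O(k^3)}$ | $\exp O(\log^3N)$ |
| $1/2<c<3/5$ | $n^{O(k^4)}$ | $\exp O(\log^4N)$ |
| $1-\frac2r<c<1-\frac2{r+1}$, $r\ge 3$ | $n^{O(k^r)}$ | $\exp O(\log^rN)$ |

Thus the population size $1/\epsilon^3$, which appears in [6] as a feature of the analysis, is a computational boundary. The exponent $k^2$ is skipped.

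The lower bounds need $k$ to grow, though very slowly. They say nothing about a single fixed $k$, or about running times with an arbitrary factor $f(k)$. We do not settle the critical values $c=1-2/r$. We also use the ordinary notion of approximate equilibrium. For the well-supported notion of [6], padding with idle players makes error $n^{-c}$ as hard as an FPTAS for every $c>0$.

**Overview of Techniques:** In an $\epsilon$-approximate equilibrium every player can spend probability $\epsilon$ arbitrarily. Ignoring factors polynomial in $k$, this gives the counts a variance of about $V=\epsilon n$. An algorithm can use this noise, and a reduction must survive it. Against such noise, a cumulant of order $r$ affects payoffs by about $V^{1-r/2}$, which exceeds $\epsilon=n^{-c}$ exactly when $c>1-2/r$.

For the algorithm, we show that cumulants below this level can be ignored. The difficulty is that the variance may be $n$ in some directions and $V$ in others, and that we can afford only polynomial losses in $k$. We pass from one profile to another by inserting and deleting single players, in an order given by the Steinitz lemma. The search that uses this lemma is the moment search of [9, 5].

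For the lower bound, we treat each of about $k^r$ cumulants as a register holding $\Theta(\log n)$ bits. A team of players writes to a register by mixing uniformly over $r$ strategies, or by staying out. Other teams hold the lower-order cumulants at known values, so that the registers can be read. Forcing a player to mix uses the fact that her view omits her own choice. This device, and the use of opposing incentives to fix a mean, come from the lower bound for oblivious algorithms in [9], and also appear in [4, 15]. Those two papers read individual players' strategies from low-degree moments by interpolation. We read only aggregates, which tolerate the noise. A player's own effect on her view is about $V^{-1/2}$, which exceeds $\epsilon$ only when $c>1/3$. By then third-order cumulants are already readable, which explains the missing $k^2$.

## 2 Definitions and Notation

An *anonymous game* has $n$ players and $k\ge2$ common strategies. Player $i$ receives $u^i_a(x)\in[0,1]$ when she plays $a$ and $x$ is the vector counting the other players on each strategy. The input lists all $N=nk\binom{n+k-2}{k-1}$ payoffs, each with at most $U$ bits. Factors $\mathrm{poly}(U)$ are omitted from running times.

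In a mixed profile $p=(p_1,\dots,p_n)$ the players choose independently. We write $S$ for the random count vector of all players, and $S^{-i}$ for that of the players other than $i$. The *regret* of player $i$ is
$$\max_a \mathbb E\,u^i_a(S^{-i})-\sum_ap_i(a)\,\mathbb E\,u^i_a(S^{-i}).$$
The profile is an *$\epsilon$-approximate equilibrium* if all regrets are at most $\epsilon$.

For a multi-index $\alpha$, put $p_i^\alpha=\prod_ap_i(a)^{\alpha_a}$. The *$r$-signature* of a collection of mixed strategies is the vector $(\sum_ip_i^\alpha)_{|\alpha|\le r}$. It has at most $(k+1)^r$ entries.

An instance of End-of-Line consists of two Boolean circuits, Succ and Pred. They define a graph on bit strings with an edge $u\to v$ when $u\ne v$, $\mathrm{Succ}(u)=v$ and $\mathrm{Pred}(v)=u$. An *end* is a vertex whose in-degree and out-degree differ. The vertex $0$ has an outgoing edge and no incoming edge, and the task is to find another end. The *size* $M$ of the instance is its description length.

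**Hypothesis 2.1 (ETH for PPAD [1, 19])** There is a constant $a_0$ such that End-of-Line cannot be solved in time $2^{O(M/\log^{a_0}M)}$.

All algorithms are deterministic. Implied constants may depend on $r$, $c$ and $\gamma$, but not on $n$ or $k$.

## 3 Statement of Results

### 3.1 A Probabilistic Lemma

The following is proved in Appendix A.

**Theorem 3.1** Fix $r\ge2$. Let $V\ge k^{8r}$ and $n\le V^r$. Let $p_1,\dots,p_n$ and $q_1,\dots,q_n$ be two collections of mixed strategies with the same $r$-signature, in which every probability is at least $V/n$. Then their count vectors are within total variation distance $O(k^2V^{-(r-1)/2})$.

### 3.2 The Algorithm

**Theorem 3.2** Fix $r\ge2$. In anonymous games with $k\le n^{1/(4r(r+1))}$, an $O(k^2n^{-1+2/(r+1)})$-approximate equilibrium can be computed in time $n^{O(k^r)}$.

*Proof of Theorem 3.2:* We may assume that $n$ is large. Let $V=n^{2/(r+1)}$, and let $\beta$ be the least multiple of $n^{-2}$ that is at least $V/(n-1)$. Then $k\beta<1$. A *grid strategy* is one whose probabilities are multiples of $n^{-2}$ and are at least $\beta$. There are $n^{O(k)}$ of them.

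Some grid profile has small regret. Apply Nash's theorem to the game in which every probability is required to be at least $\beta$. The resulting profile has regret at most $k\beta$ in the original game. Rounding it to the grid moves each strategy by at most $k/n^2$ in total variation, so the regret is then at most $k\beta+2k/n$.

The entries of the signature of at most $n$ grid strategies are multiples of $n^{-2r}$ in $[0,n]$. Hence there are $n^{O(k^r)}$ signatures. Signatures are additive, so dynamic programming finds one collection of $n-1$ grid strategies for each attainable signature. We compute and store its count distribution.

Given a signature $\sigma$, define the *estimated regret* of a grid strategy $g$ for player $i$ as her regret against the distribution stored for $\sigma$ minus the signature of $g$. It is infinite if no such distribution exists. For each $\sigma$, a second dynamic program finds, among grid profiles with signature $\sigma$, one that minimizes the largest estimated regret. We output the best profile found.

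By Theorem 3.1, applied to $n-1$ players, the estimated and true regrets of every grid profile differ by $O(k^2V^{-(r-1)/2})$. The output therefore has regret
$$O(k\beta+k^2V^{-(r-1)/2})=O(k^2n^{-1+2/(r+1)}).\qquad∎$$

### 3.3 The Lower Bound

The following reduction is unconditional. It is proved in Sections 4–6.

**Theorem 3.3** There is a constant $C_0$ with the following property. Fix $r\ge3$, $c\in(1-2/r,1)$ and $\gamma>0$. Given an End-of-Line instance of size $M$ and an integer $b$ with $\log_2M\le b\le M$, one can construct in time $n^{O(k)}$ an anonymous game with
$$k^r=O\Big(\frac Mb\log^{C_0}M\Big),\qquad n=2^{\Theta(b)},\qquad k\le n^\gamma,\qquad U=n^{O(1)},$$
such that every $n^{-c}$-approximate equilibrium yields a solution of the instance in polynomial time.

**Corollary 3.4** Assume Hypothesis 2.1. Fix $r\ge3$, $c\in(1-2/r,1)$ and $\gamma,\delta>0$. No algorithm computes $n^{-c}$-approximate equilibria

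1. in time $2^{\mathrm{poly}(k)}n^{O(k^{r-\delta})}$, even on games with $k\le(\log\log n)^A$, for a suitable constant $A$; or
2. in time $\exp O(\log^{r-\delta}N)$, even on games with $k\le n^\gamma$.

*Proof of Corollary 3.4:* We may assume $\delta\le1$, so that both time bounds cover the construction of the game.

For the first claim take $b=\lceil M/\log^EM\rceil$ with $E=r(C_0+a_0)/\delta$. Then $k^r=O(\log^{E+C_0}M)$ and $\log\log n=\Theta(\log M)$. The logarithm of the time to solve End-of-Line would be
$$\mathrm{poly}(k)+O(k^{r-\delta}b)=O\big(M\log^{C_0-E\delta/r}M\big)=O(M/\log^{a_0}M).$$

For the second claim take $b=\lceil\log_2M\rceil$. Then $\log N=O(k\log n)\le M^{1/r+o(1)}$, and End-of-Line would be solved in time $\exp(M^{1-\delta/r+o(1)})$. ∎

## 4 Overview of the Proof of Theorem 3.3

The reduction passes through a fixed point problem with few variables and high precision.

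**Definition 4.1** A *scalar system* with $d$ variables and precision $\Lambda\ge2$ consists of a rational $d\times d$ matrix $A$ whose rows have $\ell_1$-norm at most 1, and explicitly given functions $\phi_1,\dots,\phi_d:\mathbb R\to[0,1]$ that are nondecreasing, piecewise linear and $\Lambda$-Lipschitz. A *solution* is a point $y\in[0,1]^d$ with
$$|y_v-\phi_v((Ay)_v)|\le1/\Lambda\quad\text{for all }v.$$

**Stage 1:** We pack End-of-Line into variables that carry $b$ bits each.

**Proposition 4.2** For $\log_2M\le b\le M$, an End-of-Line instance of size $M$ reduces in time $2^{O(b)}$ to a scalar system with $d=O(\frac Mb\log^{C_0}M)$ and $\Lambda=2^{\Theta(b)}$.

**Stage 2:** We store each variable in one cumulant of order $r$.

**Proposition 4.3** Fix $r\ge3$ and $c\in(1-2/r,1)$. There is a constant $C_1$ such that a scalar system reduces to finding an $n^{-c}$-approximate equilibrium of an anonymous game with $k=O(d^{1/r})$ strategies and any prescribed number $n\ge(k\Lambda)^{C_1}$ of players. Each payoff is computable in time polynomial in $n$ and the description length of the system.

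Theorem 3.3 follows by taking $n=\lceil(k\Lambda)^{\max(C_1,1/\gamma)}\rceil$.

## 5 Details of Stage 1

We embed the lines of the instance as curves, following Hirsch, Papadimitriou and Vavasis [13]. As in [19], two registers take turns moving, so one of them can always be decoded. In this section $\|\cdot\|$ is the maximum norm, and $[\cdot]$ denotes clipping to $[0,1]$.

### 5.1 A Brouwer Function

After adding isolated vertices, identify the vertices with the points of $\{0,\dots,2^b-1\}^q$, where $q=O(M/b)$. Let $\mathrm{out}(u),\mathrm{in}(u)\in\{0,1\}$ be the degrees of $u$. Let $u^+$ and $u^-$ be its successor and predecessor in the graph, or $u$ itself when these do not exist.

Consider a point $X=(x,z,s,t)\in\mathbb R^q\times\mathbb R^q\times\mathbb R\times\mathbb R$. Let $u$ and $v$ be obtained by rounding each coordinate of $x$ and of $z$, respectively, to a nearest digit in $\{0,\dots,2^b-1\}$. Put
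$$\rho=\max(|s|,|t|)-1,\qquad\lambda=[\tfrac12-s],\qquad\chi=[\tfrac12+2t].$$
One turn of $(s,t)$ around the square $\rho=0$ corresponds to one edge of the graph. Define
$$\nu^+=\big(x-u,\ z-u-\lambda(u^+-u),\ \rho\big),\qquad w^+=\chi\,\mathrm{out}(u)\,[2-8\|\nu^+\|],$$
$$\nu^-=\big(x-v-\lambda(v^--v),\ z-v,\ \rho\big),\qquad w^-=(1-\chi)\,\mathrm{in}(v)\,[2-8\|\nu^-\|],$$
$$W(X)=\big(-w^+\nu^+-w^-\nu^-,\ 1-2w^+-2w^-\big)\in\mathbb R^{2q+1}\times\mathbb R.$$
Let $X_0=(0,0,1,0)$.

**Lemma 5.1**

1. If $\|X-X_0\|\le1/8$, each coordinate of $W(X)$ is a negative multiple of the same coordinate of $X-X_0$.
2. If $\|X-X_0\|\ge2^{b+1}$, then $w^+=w^-=0$ and $W(X)=(0,1)$.
3. If $\|X-X_0\|\ge1/16$ and $\|W(X)\|\le1/50$, then $u$ is an end other than $0$.

*Proof:* In the first case $u=v=0$, $\lambda=0$, $w^-=0$ and $w^+=\chi=\frac12+2t>0$. Hence $W(X)=(-\chi x,-\chi z,-\chi(s-1),-4t)$. The second claim holds because $w^\pm\ne0$ requires $\|\nu^\pm\|<1/4$.

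For the third claim, the last coordinate of $W$ gives $w:=w^++w^-\in[0.49,0.51]$. In particular $|\rho|<1/4$. We show that for some $\nu\in\{\nu^+,\nu^-\}$ and some $\theta$,
$$W(X)=(-w\nu,\,1-2w),\qquad w=\theta\,[2-8\|\nu\|].$$
There are three cases.

- If $|t|\ge1/4$, then $\chi\in\{0,1\}$. Only one term is present, and $\theta=1$.
- If $|t|<1/4$ and $s<-3/4$, then $\lambda=1$. Whichever of $w^\pm$ is nonzero, $u\to v$ is an edge. So $\nu^+=\nu^-$ and $\theta=1$.
- If $|t|<1/4$ and $s>3/4$, then $\lambda=0$ and $u=v$. So $\nu^+=\nu^-$ and $\theta=\chi\,\mathrm{out}(u)+(1-\chi)\,\mathrm{in}(u)$.

Since $\|w\nu\|\le1/50$, we have $\|\nu\|<1/16$, and so $\theta=w\in[0.49,0.51]$. Thus the third case holds and $u$ is an end. If $u=0$, then $\chi=w$ and $\nu=(x,z,s-1)$. This would give $\|X-X_0\|<1/16$. ∎

We remove the known zero $X_0$ by an inversion. For $\xi\in[-1,1]^{2q+2}$ let
$$X(\xi)=X_0+\frac{\xi}{16\|\xi\|^2},$$
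and let $f(\xi)$ be $\xi+W(X(\xi))$, clipped coordinatewise to $[-1,1]$. At $\xi=0$ we take $W=(0,1)$.

**Lemma 5.2** If $\|f(\xi)-\xi\|\le1/50$, then the vertex $u$ read from $X(\xi)$ solves the instance.

*Proof:* Suppose $|W_j|>1/50$ for some $j$. Then coordinate $j$ is clipped, so $|\xi_j|\ge49/50$ and $\xi_j$ has the sign of $W_j$. But then $\|X(\xi)-X_0\|\le1/8$, contradicting Lemma 5.1(1). Hence $\|W\|\le1/50$, and in particular $\xi\ne0$. Since $\|X(\xi)-X_0\|\ge1/16$, Lemma 5.1(3) applies. ∎

### 5.2 Computing the Function with Few Gates

A *gate* applies a bounded piecewise linear function of one variable to a linear combination of wires. In the circuit below, all wire values, slopes and coefficients are $2^{O(b)}$. We allow each gate to err by $\eta=2^{-Cb}$, where the constant $C$ is chosen last and does not affect these bounds. Each gate function has $2^{O(Cb)}$ pieces.

*Arithmetic.* Clipping, absolute values and the maximum of two wires take $O(1)$ gates. A norm is a chain of $O(q)$ maxima, along which errors only add. Squares and reciprocals on the relevant ranges are interpolated to within $\eta$. Products follow from $4gg'=(g+g')^2-(g-g')^2$.

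*Graph look-ups.* We use two classical simulations. A multitape Turing machine can evaluate a circuit of description length $M$ in time $M\log^{O(1)}M$ [17]. A multitape machine running in time $\tau$ can be simulated in time $O(\tau\log\tau)$ by one whose head movements depend only on the input length [18]. Hence such an oblivious machine computes $(u^+,\mathrm{out}(u))$ from $u$ and the instance in $O(M\log^{C_0}M)$ steps.

As in [14], cut its tapes into blocks of $b$ cells and its run into intervals of $b$ steps. Each interval touches $O(1)$ blocks, known in advance. Represent each block, and the state, by a wire holding an $O(b)$-bit integer. Each new block or state is then a single gate: a linear combination packs the $O(1)$ relevant integers into one, and a table is applied to it. We make the table constant within distance $1/3$ of each integer argument and interpolate linearly elsewhere. For large $C$, errors therefore do not accumulate.

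The inputs come from gates that return the digit $u_j$ whenever their argument is within $1/3$ of it. The look-up of $(v^-,\mathrm{in}(v))$ is built in the same way. Altogether these use $O(\frac Mb\log^{C_0}M)$ gates.

*Assembly.* We evaluate the formulas of Section 5.1 with two changes that do not alter $f$.

First, let $\iota=2^{-b-5}$. We replace $\|\xi\|$ by $\max(\|\xi\|,\iota/2)$ in $X(\xi)$, and multiply $w^\pm$ by $[2\|\xi\|/\iota-1]$. This is harmless by Lemma 5.1(2).

Second, in $\|\nu^+\|$ we compute $|x_j-u_j|$ directly, as the distance from $x_j$ to the set of digits. We do the same for $|z_j-v_j|$ in $\|\nu^-\|$.

If every $x_j$ is within $0.3$ of a digit, the first look-up is correct. Otherwise its outputs are arbitrary but bounded, and both the true and the computed $\|\nu^+\|$ exceed $1/4$. The terms with $w^+$ then vanish up to error $2^{O(b)}\eta$, as they should. The same holds for $z$ and $w^-$.

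Outside the look-ups there are $O(1)$ rounds of arithmetic operations and norms, using $O(q)$ gates in all. The circuit thus computes $f$ to within $2^{O(b)}\eta$, which is at most $1/50$ for large $C$.

*Proof of Proposition 4.2:* Identify each input $\xi_j$ with the corresponding output gate, whose range is $[-1,1]$.

Next make the gates nondecreasing. Replace a gate $\phi(g)$ with slopes bounded by $\Gamma$ by two gates. The first computes $\phi(g)+\Gamma g$ on the range of $g$. The second subtracts $\Gamma g$ and clips to the range of $\phi$.

Finally, rescale the range of every wire to $[0,1]$, and absorb constants and normalizing factors into the gate functions. For a sufficiently large $\Lambda=2^{\Theta(b)}$ this is a scalar system. In each of its solutions, every original gate errs by at most $\eta$. Lemma 5.2 completes the proof. ∎

## 6 Details of Stage 2

### 6.1 The Game

Decreasing $c$ slightly, we may assume it is rational. Let $\ell$ be least with $\binom\ell r\ge d$. There are $k=2\ell+1$ strategies: a strategy $0$, *left* strategies $1,\dots,\ell$, and *right* strategies $1',\dots,\ell'$. For a left set $T$, write $T'$ for its mirror image.

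Choose distinct left $r$-sets $T_1,\dots,T_d$. A *block* is one of the sets $T_v$ or $T_v'$, or a nonempty set of fewer than $r$ strategies on one side. Every nonempty subset of a block is a block.

Put $\beta=1-r(1-c)/2$, so that $0<\beta<c$. Set
$$\epsilon=\frac1{\lfloor n^c\rfloor},\qquad K=\lceil n^{\beta/r^2}\rceil,\qquad\omega=\epsilon K,\qquad m=\lceil\epsilon nK\rceil,$$
and, for $1\le j\le r$,
$$m_j=mK^{r-j},\qquad t_j=\frac{m_j}{2j^j},\qquad R=K\lceil\sqrt{m_1}\rceil,\qquad G_j=\frac{t_j}{R^j}.$$
By choosing $C_1$ large, we make $K/(\Lambda^2\ell)$ exceed any required constant.

We have $\omega R^r/m=O(K^{r+r^2/2}n^{-\beta})=O(1/K)$, because $r\ge3$. Also $R^{r-1}\ge R^2\ge m$, $G_j\ge G_r$ and $m_1\ge K^3$. Therefore
$$\omega/G_j=O(1/K),\qquad\omega R=O(1/K),\qquad R=O(m_1/\sqrt K).\tag{1}$$

Each block of size $j$ has a *team* of $m_j$ players. This uses $O(\ell m_1)=O(\epsilon nK^{r+1})$ players, which is fewer than $n$. The remaining players are *idle*.

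*Registers.* For a profile $p$ and a block $T$ of size $j$, define
$$Y_T=\sum_{i=1}^n\prod_{a\in T}p_i(a),\qquad y_T=\frac{Y_T}{2t_j}.$$
Let $\sigma_j=(-1)^{j-1}(j-1)!$. The joint cumulant of the indicators of $j$ disjoint events is $\sigma_j$ times the product of their probabilities. Cumulants add over independent players, so the moment–cumulant formula gives
$$\mathbb E\prod_{a\in T}(S_a-t_1)=\sum_\pi\prod_{B\in\pi}\kappa_B.\tag{2}$$
Here $\pi$ ranges over the partitions of $T$, $\kappa_{\{a\}}=Y_{\{a\}}-t_1$, and $\kappa_B=\sigma_{|B|}Y_B$ for $|B|\ge2$.

*Sensors.* Let $\mu_j$ be the value of the right side of (2) when every $Y_B$ equals $t_{|B|}$. Then $|\mu_j|/R^j=O(K^{-2})$. Let $\psi(z)$ be $z/R$ clipped to $[-1,1]$. For a count vector $x$, define
$$F_T(x)=\frac1{2\sigma_j}\Big(\prod_{a\in T}\psi(x_a-t_1)-\frac{\mu_j}{R^j}\Big)\in[-1,1].$$

*Signals.* Every team member has a signal $H(x)\in[-1,1]$. It depends only on the counts on the side opposite to her block.

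- For a left block $T$ with $|T|<r$, team $T'$ has signal $F_T$ and team $T$ has signal $-F_{T'}$.
- For $1\le h\le m$, let $\theta_{v,h}$ be the least $\theta\in[-2,2]$ with $\phi_v(\theta)\ge h/m$, or $2$ if there is none. The $h$-th member of team $T_v'$ has signal
$$\tfrac14\Big(\sum_uA_{vu}\big(F_{T_u}+\tfrac12G_r\big)-G_r\theta_{v,h}\Big).$$
- The $h$-th member of team $T_v$ has signal $\frac14\big(F_{T'_v}+\frac12G_r-G_rh/m\big)$.

*Payoffs.* Strategy $0$ pays $0$ to everyone. A member of team $T$ who plays $a\in T$ receives
$$H(x)\quad\text{if }|T|=1,\qquad\qquad H(x)+\tfrac14\omega R\,\psi(x_a-t_1)\quad\text{if }|T|\ge2.$$
Every other choice is *forbidden* and pays $-3$. By (1), all payoffs lie in $[-3,2]$. The actual game rescales them to $[0,1]$.

Fix an $n^{-c}$-approximate equilibrium $p$. In the unscaled payoffs, every regret is at most $5\epsilon=5\omega/K$.

### 6.2 The Behavior of a Team

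Each player puts probability at most $2\epsilon$ on forbidden strategies. Let $T$ be a block of size $j$. Teams of blocks strictly containing $T$ contribute $O(\ell m_j/K)$ to $Y_T$. Every other player outside team $T$ is forbidden some strategy of $T$, so these players contribute at most $2\epsilon n=O(m_j/K)$. Hence
$$y_T=\frac1{m_j}\sum_{i\in\text{team }T}j^j\prod_{a\in T}p_i(a)+O(\ell/K).\tag{3}$$
Call $j^j\prod_{a\in T}p_i(a)$ the *output* of member $i$. It lies in $[0,1]$ by the arithmetic–geometric mean inequality.

In particular $\mathbb ES_a=Y_{\{a\}}\le2m_1$ for $a\ne0$. Bernstein's inequality gives
$$\Pr\big[\,|S_a-Y_{\{a\}}|>R/4\,\big]\le e^{-\Omega(K^2)}.\tag{4}$$
This is smaller than every inverse polynomial in $n$. So when the means $Y_{\{a\}}$ involved are within $R/2$ of $t_1$, removing the clipping from $\psi$ changes the expectations below by less than any inverse polynomial. The same holds for $S^{-i}$.

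**Lemma 6.1** Let player $i$ belong to team $T$ and have signal $H$. Assume that $|T|=1$, or that $|Y_{\{a\}}-t_1|=O(1/K)$ for all $a\in T$. If $\mathbb EH(S)\ge\omega$, her output is $1-O(1/K)$. If $\mathbb EH(S)\le-\omega$, it is $O(1/K)$.

*Proof:* We have $H(S)=H(S^{-i})$ unless she plays a forbidden strategy. So the two expectations differ by $O(\omega/K)$. For $|T|\ge2$, since $\mathbb ES_a^{-i}=Y_{\{a\}}-p_i(a)$, her expected payoff for $a\in T$ is
$$\mathbb EH(S)-\tfrac14\omega\,p_i(a)+O(\omega/K).$$
For $|T|=1$ the middle term is absent.

If $\mathbb EH(S)\le-\omega$, every strategy in $T$ pays at most $-\omega/2$. She then puts probability $O(1/K)$ on $T$.

If $\mathbb EH(S)\ge\omega$, every strategy in $T$ pays at least $\omega/2$. She then puts probability $O(1/K)$ outside $T$, which settles the case $|T|=1$. Otherwise, let $p_{\max}$ and $p_{\min}$ be her largest and smallest probabilities on $T$. Comparing these two strategies, her regret is at least
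$$p_{\max}\cdot\tfrac14\omega\big(p_{\max}-p_{\min}-O(1/K)\big).$$
Since $p_{\max}\ge1/(2r)$, we get $p_{\max}-p_{\min}=O(1/K)$. So $p_i(a)=1/|T|+O(1/K)$ for all $a\in T$. ∎

### 6.3 The Case $|T|<r$

**Lemma 6.2** Every block $T$ of size $j<r$ satisfies
$$|Y_T-t_j|=O(\omega R^j).\tag{5}$$
Every block $T$ of size $2\le j\le r$ satisfies
$$\mathbb EF_T(S)=G_j\big(y_T-\tfrac12\big)+O(\omega).\tag{6}$$

*Proof:* Write $f_T=\mathbb EF_T(S)$. Call a block *readable* if $y_T\ge3/4$ implies $f_T\ge\omega$, and $y_T\le1/4$ implies $f_T\le-\omega$.

Suppose that a left block $T$ with $|T|<r$ and its mirror image are readable, and that Lemma 6.1 applies to both teams. By (3),
$$f_T\ge\omega\ \Rightarrow\ f_{T'}\ge\omega\ \Rightarrow\ f_T\le-\omega\ \Rightarrow\ f_{T'}\le-\omega\ \Rightarrow\ f_T\ge\omega.$$
Each of these inequalities implies an incompatible one, so none holds. Thus
$$|f_T|<\omega\quad\text{and}\quad|f_{T'}|<\omega.\tag{7}$$

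We now use induction on $j$. For $j=1$, if $|Y_{\{a\}}-t_1|\ge R/2$, then (4) shows that $f_{\{a\}}$ has the sign of $Y_{\{a\}}-t_1$ and magnitude at least $1/10$. Since $m_1/4\ge R/2$, singletons are readable, and (7) holds for them. This forces $|Y_{\{a\}}-t_1|<R/2$. Removing the clipping then gives (5). By (1), $|Y_{\{a\}}-t_1|=O(1/K)$, so Lemma 6.1 applies to every team.

Let $j\ge2$. Remove the clipping from $F_T$ and divide (2) by $R^j$. Every ratio $\kappa_B/R^{|B|}$ is $O(1)$. For $B\ne T$, by induction, it is within $O(\omega)$ of the value used to define $\mu_j$. Therefore
$$f_T=\frac{Y_T-t_j}{2R^j}+O(\omega),$$
which is (6). By (1), blocks of size $j$ are readable. If $j<r$, then (7) holds and gives (5). ∎

### 6.4 The Case $|T|=r$: Concluding Stage 2

Let $y=(y_{T_1},\dots,y_{T_d})$. By (3), its entries lie in $[0,1+O(\ell/K)]$, so $|(Ay)_v|\le3/2$. By (6), the expected signal of the $h$-th member of team $T'_v$ is
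$$\tfrac14G_r\big((Ay)_v-\theta_{v,h}\big)+O(\omega).$$
By (1), there is $\zeta=O(1/K)$ such that this signal is at least $\omega$ when $h/m\le\phi_v((Ay)_v-\zeta)$, and at most $-\omega$ when $h/m>\phi_v((Ay)_v+\zeta)$. Lemma 6.1, equation (3) and the Lipschitz bound give
$$y_{T_v'}=\phi_v((Ay)_v)+O\big((\Lambda+\ell)/K\big).$$

Likewise, the $h$-th member of team $T_v$ has expected signal $\frac14G_r(y_{T'_v}-h/m)+O(\omega)$. Hence $y_{T_v}=y_{T'_v}+O(\ell/K)$.

Finally, put $\hat y_v=\min(y_{T_v},1)$. Then
$$|\hat y_v-\phi_v((A\hat y)_v)|=O(\Lambda\ell/K)\le1/\Lambda.$$
So $\hat y$ solves the scalar system, and it is computable from $p$ in polynomial time. This proves Proposition 4.3 and Theorem 3.3. ∎

## References

[1] Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? *ITCS*, 2016.

[2] X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.

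[3] X. Chen, D. Durfee, A. Orfanou. On the complexity of Nash equilibria in anonymous games. *STOC*, 2015.

[4] Y. Cheng. Settling the complexity of computing approximate Nash equilibria in anonymous games. arXiv:2612.41106.

[5] Y. Cheng, I. Diakonikolas, A. Stewart. Playing anonymous games using simple strategies. *SODA*, 2017.

[6] C. Daskalakis. An efficient PTAS for two-strategy anonymous games. *WINE*, 2008.

[7] C. Daskalakis, A. De, G. Kamath, C. Tzamos. A size-free CLT for Poisson multinomials and its applications. *STOC*, 2016.

[8] C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.

[9] C. Daskalakis, C. Papadimitriou. Approximate Nash equilibria in anonymous games. *J. Econ. Theory*, 2015. Preliminary versions in *FOCS* 2007, *FOCS* 2008 and *STOC* 2009.

[10] I. Diakonikolas, D. Kane, A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*, 2016.

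[11] P. Goldberg, S. Turchetta. Query complexity of approximate equilibria in anonymous games. *J. Comput. Syst. Sci.*, 2017.

[12] V. Grinberg, S. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.*, 1980.

[13] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[14] J. Hopcroft, W. Paul, L. Valiant. On time versus space. *J. ACM*, 1977.

[15] Z. Liu. On the limits of anonymity in equilibrium computation. arXiv:2610.16848.

[16] R. Peretz, A. Schreiber, E. Schulte-Geers. The Lipschitz constant of perturbed anonymous games. arXiv:2004.14741.

[17] N. Pippenger. Fast simulation of combinational logic networks by machines without random-access storage. *Allerton Conference*, 1977.

[18] N. Pippenger, M. Fischer. Relations among complexity measures. *J. ACM*, 1979.

[19] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

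# APPENDIX

## A Proof of Theorem 3.1

We may assume that $V$ exceeds any constant depending on $r$.

Set $z_k=1$ and $w_a=z_a-1$. Identify a mixed strategy $p$ with the polynomial
$$\sum_ap(a)z_a=1+y_p,\qquad y_p=\sum_ap(a)w_a.$$
For a collection $\mathcal H$ of mixed strategies let $P_{\mathcal H}=\prod_{p\in\mathcal H}(1+y_p)$. This is the generating polynomial of the first $k-1$ counts. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients in the variables $z$. It is submultiplicative. Writing $\mathcal P$ and $\mathcal Q$ for the two given collections, we must bound $\|P_{\mathcal P}-P_{\mathcal Q}\|_1$.

**The hybrids.** Let $D\le(k+1)^r$ be the length of a signature. The Steinitz lemma [12] states that vectors of norm at most 1 in a $D$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $D$. Apply it in the maximum norm to the signatures of the $q_i$ and the negated signatures of the $p_i$.

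This gives collections $\mathcal H_0=\mathcal P,\mathcal H_1,\dots,\mathcal H_{2n}=\mathcal Q$. Each step deletes one $p_i$ or inserts one $q_i$. Every signature entry of every hybrid, including its number of members, is within $D$ of that of $\mathcal P$.

**Costs.** For $a\ne b$ put
$$\lambda_{ab}=\sum_ip_i(a)p_i(b),\qquad h_{ab}=(V+\lambda_{ab})^{-1/2}\le h:=V^{-1/2}.$$
The $\lambda_{ab}$ are the same for $\mathcal Q$, since $r\ge2$.

Give the term $g\prod_l(z_{a_l}-z_{b_l})$, with $g\in\mathbb R$, the weight $|g|\prod_lh_{a_lb_l}$. The *cost* $\langle F\rangle$ of a polynomial $F$ is the infimum of the total weight over all expressions of $F$ as a sum of such terms. Cost is subadditive and submultiplicative. Each term is homogeneous in $w$, so discarding the terms of high degree in $w$ does not increase cost.

**Lemma A.1** For every hybrid $\mathcal H$ and every polynomial $F$ of degree $O(1)$, we have $\|FP_{\mathcal H}\|_1=O(\langle F\rangle)$.

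*Proof:* The *overlap* of a collection on a pair $a,b$ is $\sum_p\min(p(a),p(b))$. A hybrid has at least $n/2$ members, and $D\le V$. Its overlap is therefore at least
$$\max(V/2,\ \lambda_{ab}-V)\ge(V+\lambda_{ab})/5.$$

Consider any collection $\mathcal G$ with overlap $o$ on $a,b$. Each member $p$ can be generated by tossing a fair coin between $a$ and $b$ with probability $2\min(p(a),p(b))$, and using a residual distribution otherwise. Let $Z$ be the number of coins tossed. Given $Z$, the norm of $(z_a-z_b)((z_a+z_b)/2)^Z$ is twice the largest binomial probability, which is at most $2/\sqrt{Z+1}$. Moreover,
$$\mathbb E\frac1{Z+1}=\int_0^1\mathbb E\,t^Z\,dt\le\int_0^1e^{-2o(1-t)}dt\le\frac1{2o}.$$
By Jensen's inequality, $\|(z_a-z_b)P_{\mathcal G}\|_1\le\sqrt{2/o}$.

Now take a product of $j=O(1)$ differences, and split $\mathcal H$ at random into $j$ groups. By the Chernoff bound, with positive probability, for every $l$ the $l$-th group keeps at least a $1/(2j)$ fraction of the overlap on the $l$-th pair. Pair each difference with its group and multiply the bounds. Summing over the terms of $F$ proves the lemma. ∎

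**Logarithms.** Let $J=6r$. Let $\log_J(1+y)$ and $\exp_J(y)$ be the Taylor polynomials of degree $J$. Define
$$L_{\mathcal H}=\sum_{p\in\mathcal H}\log_J(1+y_p)-\sum_{p\in\mathcal P}\log_J(1+y_p).$$

**Lemma A.2** Every hybrid satisfies $\langle L_{\mathcal H}\rangle=O(V^{-1/4})$. Moreover, $\langle L_{\mathcal Q}\rangle=O(k^2h^{r-1})$.

*Proof:* We work with power series in $w$, truncated after degree $J$. Let $\theta_a=\log(1+w_a)$. Then
$$\log_J(1+y_p)=\log\sum_ap(a)e^{\theta_a}=\sum_{j=1}^J\frac{\kappa_j(p)}{j!},$$
where $\kappa_j(p)$ is the $j$-th cumulant of $\theta_a$ when $a$ is drawn from $p$.

For $j\le r$, the cumulant is a fixed polynomial of degree at most $r$, without constant term, in the moments $\sum_ap(a)\theta_a^l$. So these terms add up to $\sum_{|\alpha|\le r}p^\alpha A_\alpha$, where $A_\alpha$ does not depend on $p$ and has cost $O(h)$. Their contribution to $L_{\mathcal H}$ has cost $O(D^2h)=O(V^{-1/4})$. Their contribution to $L_{\mathcal Q}$ is zero.

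For $j>r$, the cumulant is a fixed combination of products of central moments whose orders are at least 2 and add up to $j$. The central moment of order $l$ is
$$\sum_ap(a)\Big(\sum_{b\ne a}p(b)(\theta_a-\theta_b)\Big)^l.$$
Factoring out $w_a-w_b$ shows that $\langle\theta_a-\theta_b\rangle\le Jh_{ab}$. By Jensen's inequality, this central moment has cost $O(h^{l-2}v(p))$, where
$$v(p)=\sum_{a\ne b}p(a)p(b)h_{ab}^2\le h^2.$$
Hence $\langle\kappa_j(p)\rangle=O(h^{r-1}v(p))$. Finally,
$$\sum_{p\in\mathcal P}v(p)=\sum_{p\in\mathcal Q}v(p)=\sum_{a\ne b}\frac{\lambda_{ab}}{V+\lambda_{ab}}\le k^2.$$
So the terms with $j>r$ contribute cost $O(k^2h^{r-1})$ to every $L_{\mathcal H}$. This is also $O(V^{-1/4})$. ∎

**Telescoping.** Put $\tilde P_{\mathcal H}=P_{\mathcal H}\exp_J(-L_{\mathcal H})$. Two consecutive hybrids have the form $\mathcal H$ and $\mathcal H\cup\{p\}$, in some order, and
$$\tilde P_{\mathcal H\cup\{p\}}-\tilde P_{\mathcal H}=P_{\mathcal H}\,\Psi(y_p,L_{\mathcal H}),$$
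where
$$\Psi(y,L)=(1+y)\exp_J\big(-L-\log_J(1+y)\big)-\exp_J(-L).$$
The polynomial $\Psi$ depends only on $J$. It has no monomial of total degree at most $J$ in $(y,L)$, because the same expression without truncation is identically zero.

We have $\langle y_p\rangle\le h$. By Lemmas A.1 and A.2, each step therefore has norm $O(V^{-(J+1)/4})$. There are $2n\le2V^r$ steps, so
$$\|\tilde P_{\mathcal P}-\tilde P_{\mathcal Q}\|_1=O(V^{-r/2}).$$

At one end, $\tilde P_{\mathcal P}=P_{\mathcal P}$. At the other, the same two lemmas give
$$\|\tilde P_{\mathcal Q}-P_{\mathcal Q}\|_1=O(\langle L_{\mathcal Q}\rangle)=O(k^2V^{-(r-1)/2}).$$
The triangle inequality completes the proof. ∎
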